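# Image Signature: How Well Can an Object Hide?

Claude

*Autonomous unpublished manuscript*

**Abstract**—The image signature, the sign of an image's Discrete Cosine Transform, highlights sparse foregrounds with random pixel values. We ask what it does for the worst possible pixel values. For any region built from square blocks of side $\ell=2r+1$, we determine, up to absolute constants, the smallest share of reconstructed energy that the region receives from a foreground lying at least $r$ pixels inside it. The answer is the reciprocal of an $L^1$–$L^2$ constant of the block pattern, whatever the block size. The lower bound holds whenever the region is away from the image border. Matching textures exist in all sufficiently large images, at all positions outside a bounded number of rows and columns. In this setting, the worst-case share has order $(\ell/L)^2$ for a square of size $L$, $\ell/L$ for a bar, and $(\ell/L)^{1/2}$ for a ring. These are also the orders of the least spectral density at which a background can erase some texture. For squares, blurring in proportion to object size is necessary and sufficient to keep a fixed share of the saliency map on the object for every texture.

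**Index Terms**—Saliency, sign function, camouflage, Christoffel function, sparse signal analysis.

## 1 Introduction

An object is camouflaged when its texture keeps a detector from responding where the object is. In this paper, we study camouflage against the *image signature* of Hou, Harel, and Koch [1]. Their detector keeps only the signs of the Discrete Cosine Transform (DCT), inverts the transform, squares, and blurs. Their analysis locates the reconstructed energy on a foreground with independent Gaussian pixels. They also recommend, without proof, a blur proportional to the size of the object. Since real textures are not independent noise, it is natural to ask whether an object can be painted so that its own signature points elsewhere.

In Section 2.2, we show that this is possible only to a limited extent. If the $r$-neighborhood $W$ of a nonzero foreground fits in the image, then $W$ receives at least the share $(r+1)^2/(4|W|)$ of the energy. For an $L\times L$ object and $r=L$, this is at least $1/36$, regardless of size and texture. A second bound, valid away from the border, takes the shape into account. In Section 2.3, we prove that it is sharp up to an absolute factor for every shape made of blocks, at generic positions in a large image. Section 2.4 adds backgrounds.

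Two applications follow, in the same setting. In Section 3.1, we evaluate the answer for squares, bars, rings, and scattered patches. In Section 3.2, we derive the recommended scale of the blur for squares.

### 1.1 Related Work

The signature belongs to a family of spectral detectors that includes the spectral residual [2] and the phase-only transform [3]; see [4] for a later study of why they work. The closest result to ours is Proposition 2 of [1], which bounds by $\sqrt{2/\pi}$ from below the expected fraction of the reconstruction's norm on a Gaussian foreground.

Its proof correlates a function with its own sign. The same device gives worst-case bounds for threshold functions, due to Bruck [5] and to Gotsman and Linial [6]. Their arguments yield the case $r=0$ of our lower bounds, which for a solid square is only of order $1/L^2$. Our contribution is the gain of a factor $(r+1)^2$, together with its sharpness for every block pattern.

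Another approach counts sign changes. Chernykh's inequality [7] bounds the high-frequency energy of a binary function of one variable through its modulus of continuity, and hence through its number of jumps. Steinerberger [8] and Jiang [9] prove quantitative Sturm–Hurwitz theorems in one variable. Mao [10] counts zero crossings of band-limited functions in two. These counts see the diameter of a spectrum but not its shape, so they do not separate a ring from a disc.

We use several classical tools: Rudin's $\Lambda(2)$ inequality [11], the Christoffel–Darboux kernel [12], the trace–rank argument behind the Welch bounds [13], and $L^1$ concentration as in Logan's phenomenon [14], [15].

## 2 Worst-Case Visibility

### 2.1 Preliminaries

An image is a real array on the pixels $j=(j_1,j_2)$, $0\le j_i<N_i$, and $N=N_1N_2$. As in [1], it is a sum $\mathbf x=\mathbf f+\mathbf b$ of a foreground and a background. Pixel values may have either sign, and arithmetic is exact. Table 1 lists our notation.

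**TABLE 1. Notation**

| Symbol | Meaning |
|---|---|
| $\hat{\mathbf x}$ | The orthonormal DCT-II of $\mathbf x$. |
| $\bar{\mathbf x}$ | $\mathrm{IDCT}[\mathrm{sign}(\hat{\mathbf x})]$, with $\mathrm{sign}(0)=0$. |
| $T_{\mathbf x}$, $\Omega_{\mathbf x}$ | The supports of $\mathbf x$ and $\hat{\mathbf x}$. |
| $U^{+r}$ | The neighborhood $U+\{-r,\dots,r\}^2$. |
| $\theta_k$ | $(\pi k_1/N_1,\pi k_2/N_2)$. |
| $\mathbb T^d$ | $(\mathbb R/2\pi\mathbb Z)^d$ with its uniform probability measure. |
| $c$, $C$ | Positive absolute constants. |

The *share* of a set of pixels $U$ is

$$S(\mathbf x,U)=\frac1N\sum_{j\in U}\bar x_j^2. \tag{1}$$

The whole image has share at most 1, with equality when no DCT coefficient vanishes. For a finite nonempty $U\subset\mathbb Z^2$, let

$$\Lambda(U)=\max\left\{\frac{\|P\|_{L^2(\mathbb T^2)}^2}{\|P\|_{L^1(\mathbb T^2)}^2}:\ 0\ne P(\theta)=\sum_{j\in U}a_je^{\mathrm i j\cdot\theta},\ a_j\in\mathbb C\right\}. \tag{2}$$

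This quantity increases with $U$, is invariant under translations and coordinate reflections, and lies between $1$ and $|U|$.

A set is *interior* if, for some $L$, it lies in an $L\times L$ square whose $L$-neighborhood is inside the image.

A statement about a fixed pattern placed at a pixel $p$ holds *generically* if there is a number $n_0$ such that it holds whenever $N_1,N_2\ge n_0$ and $p$ avoids at most $n_0$ exceptional rows and $n_0$ exceptional columns. The number $n_0$ depends only on the pattern and the other fixed parameters. Any fixed pattern is generically interior.

To an image $\mathbf h$ we associate the cosine polynomial

$$H(\theta)=\sum_j h_j\cos\big((j_1+\tfrac12)\theta_1\big)\cos\big((j_2+\tfrac12)\theta_2\big). \tag{3}$$

Then $\hat h_k=c_kH(\theta_k)$, where $c_k>0$ and $Nc_k^2\in\{1,2,4\}$ is the number of distinct points $(\pm\theta_{k,1},\pm\theta_{k,2})$.

Let $\mu$ be the uniform probability measure on the $4N$ points $\theta_k$ with $-N_i\le k_i<N_i$. Since $H$ vanishes when a coordinate equals $-\pi$,

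$$\|H\|_{L^1(\mu)}=\frac14\sum_kc_k|\hat h_k|\le\frac{\|\hat{\mathbf h}\|_1}{2\sqrt N},\qquad \|H\|_{L^2(\mu)}=\frac{\|\mathbf h\|}{2}. \tag{4}$$

For a set of pixels $W$, let $X_W$ be the complex span of the $4|W|$ functions $e^{\mathrm i\nu\cdot\theta}$ with $\nu=(\pm(j_1+\frac12),\pm(j_2+\frac12))$, $j\in W$. Two exponentials with half-integer frequencies have inner product 1 in $L^2(\mu)$ if their frequencies agree modulo $(2N_1,2N_2)$, and 0 otherwise. In particular, those spanning $X_W$ are orthonormal.

### 2.2 Worst-Case Visibility: Lower Bounds

Correlating $\bar{\mathbf f}$ with $\mathbf f$ gives little when $|\hat{\mathbf f}|$ is sharply peaked. We instead correlate it with a slightly larger image that has the same signature and a flatter spectrum. The next lemma constructs this image.

**Lemma 1 (Flattening).** *Let $X$ be a linear space of bounded functions on a probability space with measure $\mu$, such that*

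$$\sup|G|\le M_\infty\|G\|_1,\qquad \|G\|_2^2\le M_2\|G\|_1^2\qquad(G\in X).$$

*Let $F$ be a bounded function and $V$ a $D$-dimensional complex space of bounded functions. Suppose that $Fq\ne0$ in $L^2(\mu)$ for all nonzero $q\in V$, that $Fq\overline{q'}\in X$ for all $q,q'\in V$, and that the products $q\overline{q'}$ span a space of dimension at most $D'$. Let $q_1,\dots,q_D$ be an orthonormal basis of $V$ in $L^2(|F|\,d\mu)$, and let $Q=\sum_a|q_a|^2$. Then*

$$\|FQ\|_1=D,\qquad \|FQ\|_2^2\le\min\{M_\infty D,\ M_2D'\}. \tag{5}$$

**Proof.** The functions $u_a=|F|^{1/2}q_a$ are orthonormal in $L^2(\mu)$. Put

$$K(s,t)=\sum_au_a(s)\overline{u_a(t)},\qquad \rho(t)=K(t,t)=|F(t)|Q(t).$$

Then $\int\rho\,d\mu=D$ and $\int|K(s,t)|^2d\mu(s)=\rho(t)$.

For fixed $t$, we have $|K(\cdot,t)|^2=|Fq\bar q|$, where $q=\sum_a\overline{u_a(t)}q_a\in V$. It is therefore the modulus of an element of $X$ with $L^1$ norm $\rho(t)$. The two hypotheses on $X$ give

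$$\rho(t)^2\le M_\infty\rho(t),\qquad \int|K(s,t)|^4d\mu(s)\le M_2\rho(t)^2. \tag{6}$$

Integrating the first inequality gives $\int\rho^2\le M_\infty D$.

For the second bound, let $\Gamma$ be the Gram matrix of the $D^2$ functions $u_a\overline{u_b}$. It is positive semidefinite and has rank at most $D'$. Expanding the sums shows that

$$\operatorname{tr}\Gamma=\int\rho^2d\mu,\qquad \operatorname{tr}\Gamma^2=\iint|K|^4\,d\mu\,d\mu.$$

By the Cauchy–Schwarz inequality for the nonzero eigenvalues, followed by (6),

$$(\operatorname{tr}\Gamma)^2\le D'\operatorname{tr}\Gamma^2\le D'M_2\operatorname{tr}\Gamma.$$

Hence $\int\rho^2\le M_2D'$. □

We next find the two constants for the DCT grid.

**Lemma 2.** *For $X_W$ and the measure $\mu$ of Section 2.1, one may take $M_\infty=4|W|$. If $W$ is interior, one may take $M_2=9\Lambda(W)$.*

**Proof.** Write $G=\sum_\nu a_\nu e^{\mathrm i\nu\cdot\theta}$. Each $|a_\nu|$ is at most $\|G\|_{L^1(\mu)}$, which proves the first claim.

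For the second, the frequencies lie in four mirror copies of an $L\times L$ square. Let $I$ be one of them, let $J=\{0,\dots,2L-1\}^2$, and define

$$\Psi(\theta)=\frac1{|J|}\sum_{\nu\in I+J}e^{\mathrm i\nu\cdot\theta}\sum_{t\in J}e^{-\mathrm it\cdot\theta}.$$

The coefficients of $\Psi$ equal 1 on $I$ and vanish at sup-distance $2L$ or more from $I$. By Cauchy–Schwarz, $\|\Psi\|_{L^1(\mathbb T^2)}\le(|I+J|/|J|)^{1/2}\le3/2$.

Because $W$ is interior, the other three copies are farther than $2L$ from $I$. So are all nontrivial translates of the four copies by $2N_1\mathbb Z\times2N_2\mathbb Z$. Therefore

$$\int G(y)\Psi(\theta-y)\,d\mu(y)=\sum_{\nu\in I}a_\nu e^{\mathrm i\nu\cdot\theta}.$$

The right side thus has $L^1(\mathbb T^2)$ norm at most $\frac32\|G\|_{L^1(\mu)}$. By (2), $\sum_{\nu\in I}|a_\nu|^2\le\frac94\Lambda(W)\|G\|_{L^1(\mu)}^2$. Summing over the four copies completes the proof. □

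**Proposition 1 (Every foreground marks its neighborhood).** *Let $\mathbf f\ne0$, let $r\ge0$ be an integer, and suppose that $W=T_{\mathbf f}^{+r}$ lies in the image. Put $\kappa=(r+1)^2/(4|W|)$. There is an image $\mathbf h$, supported in $W$ and having the same signature as $\mathbf f$, such that*

$$S(\mathbf f,W)\ge\frac{\|\hat{\mathbf h}\|_1^2}{N\|\mathbf h\|^2}\ge\kappa. \tag{7}$$

*If $W$ is interior, the same holds with $\kappa=(r+1)^2/(36\Lambda(W))$.*

**Proof.** Let $F$ be the polynomial (3) of $\mathbf f$, and let $V$ be spanned by $e^{\mathrm it\cdot\theta}$, $t\in\{0,\dots,r\}^2$. Then $D=(r+1)^2$ and $D'=(2r+1)^2\le4D$. All products $Fq\overline{q'}$ belong to $X_W$. If $q\neq0$, then $Fq$ is a nonzero trigonometric polynomial in $X_W$, so it is nonzero in $L^2(\mu)$ by orthonormality. Lemma 1 applies; when $W$ is not interior, we take $M_2=M_\infty$.

The polynomial $Q$ is strictly positive, since $V$ contains the constants. It does not depend on the choice of orthonormal basis. The map $q\mapsto e^{\mathrm ir\theta_1}q(-\theta_1,\theta_2)$ is an isometry of $V$, since $|F|\,d\mu$ is invariant under this reflection modulo $2\pi$. Thus $Q$ is even in $\theta_1$, and likewise in $\theta_2$. It is consequently a real combination of the functions $\cos(t_1\theta_1)\cos(t_2\theta_2)$ with $0\le t_i\le r$.

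It follows that $H=FQ$ is the polynomial (3) of a real image $\mathbf h$ supported in $W$, and that $\hat h_k=Q(\theta_k)\hat f_k$. The signatures of $\mathbf h$ and $\mathbf f$ agree, so

$$\|\hat{\mathbf h}\|_1=\langle\bar{\mathbf f},\mathbf h\rangle\le\sqrt{N\,S(\mathbf f,W)}\;\|\mathbf h\|.$$

Finally, (4) and (5) give

$$\frac{\|\hat{\mathbf h}\|_1^2}{N\|\mathbf h\|^2}\ge\frac{\|H\|_{L^1(\mu)}^2}{\|H\|_{L^2(\mu)}^2}\ge\max\left\{\frac D{M_\infty},\frac D{4M_2}\right\},$$

and Lemma 2 supplies the constants. □

The argument also covers the phase-only transform. Let $P\ne0$ be a trigonometric polynomial on $\mathbb T^d$, let $W$ be the $r$-neighborhood of its spectrum, and define $\Lambda$ as in (2). Apply Lemma 1 with the uniform measure and correlate $P/|P|$ with $PQ$. This shows that the Fourier coefficients of $P/|P|$ in $W$ carry energy at least

$$\frac{(r+1)^d}{\min\{|W|,\ 2^d\Lambda(W)\}}. \tag{8}$$

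### 2.3 One Pixel per Block Gives Optimal Camouflage up to a Constant

Fix a finite set $A\subset\mathbb Z^2$ containing the origin and an integer $r\ge0$. Put $\ell=2r+1$ and

$$U=p+(\ell A)^{+r}.$$

The region $U$ is a union of $\ell\times\ell$ blocks with centers $p+\ell a$. We call $A$ its *thumbnail*. Its *worst-case visibility* is

$$\mathrm{vis}(U)=\inf\{S(\mathbf f,U):\ \mathbf f\ne0,\ T_{\mathbf f}^{+r}\subset U\}.$$

To construct textures, we need a model of the DCT near a generic position. On $\mathbb T^4$, consider the orthonormal functions

$$e_j(\theta,\phi)=2\cos(j_1\theta_1+\phi_1)\cos(j_2\theta_2+\phi_2),\qquad j\in\mathbb Z^2.$$

Let $z_k=(\theta_k,\phi_k)$, where $\phi_{k,i}=(p_i+\frac12)\theta_{k,i}$. The $k$th DCT basis function takes the value $\frac12c_ke_j(z_k)$ at pixel $p+j$.

**Lemma 3.** *Let $\Phi$ be bounded and almost everywhere continuous on $\mathbb T^4$. Suppose that, for $i=1,2$, it is invariant under $(\theta_i,\phi_i)\mapsto(-\theta_i,-\phi_i)$ and under $\phi_i\mapsto\phi_i+\pi$. For every $\epsilon>0$, generically,*

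$$\Big|\frac1N\sum_k\Phi(z_k)-\int\Phi\Big|<\epsilon.$$

**Proof.** Call $p$ *$t$-regular* if $N_1,N_2>t$ and

$$2m+n(2p_i+1)\not\equiv0\pmod{4N_i}$$

for $i=1,2$ and all integer pairs $(m,n)\ne(0,0)$ with $|m|,|n|\le t$. Given $N_i>t$, the condition is automatic when $n=0$. Each other pair excludes at most $2|n|$ values of $p_i$. Thus only $O(t^3)$ rows and columns are excluded.

The invariances show that $\Phi(z_k)$ is unchanged by $k_i\mapsto-k_i$ and by $k_i\mapsto k_i+2N_i$. Letting $k_i$ range over all residues modulo $4N_i$ therefore changes the average by $O(\sup|\Phi|/t)$. Over this larger range, every nontrivial character of $\mathbb T^4$ with frequencies at most $t$ in absolute value averages to zero.

By Weyl's criterion, the averages of $\Phi$ converge to $\int\Phi$ along any sequence of $t$-regular positions with $t\to\infty$. Hence a single sufficiently large $t$ works for all $t$-regular positions. □

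**Proposition 2 (The thumbnail determines visibility).** *If $U$ is interior, then $\mathrm{vis}(U)\ge1/(144\Lambda(A))$. Generically, there is a nonzero $\mathbf f$ supported on the block centers with $S(\mathbf f,U^{+r})\le4/\Lambda(A)$ and $\|\bar{\mathbf f}\|^2\ge0.99N$. In particular, generically,*

$$\frac1{144\,\Lambda(A)}\le\mathrm{vis}(U)\le\frac4{\Lambda(A)}. \tag{9}$$

**Proof.** First, we prove the lower bound. A polynomial with spectrum in $U$ can be written as

$$P(\theta)=\sum_{t\in\{-r,\dots,r\}^2}e^{\mathrm i(p+t)\cdot\theta}P_t(\ell\theta),$$

where each $P_t$ has spectrum in $A$. The $t$th term is the average of $e^{-2\pi\mathrm i(p+t)\cdot s/\ell}P(\theta+2\pi s/\ell)$ over $s\in\{0,\dots,\ell-1\}^2$. Hence $\|P_t\|_1\le\|P\|_1$, and

$$\|P\|_2^2=\sum_t\|P_t\|_2^2\le\ell^2\Lambda(A)\|P\|_1^2.$$

So every $W\subset U$ has $\Lambda(W)\le\ell^2\Lambda(A)$. Since $\ell\le2(r+1)$, Proposition 1 gives the bound.

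Next, we construct the texture. Let $\eta$ be the minimum of $\|\sum_{a\in A}w_ae_{\ell a}\|_{L^1(\mathbb T^4)}$ over real unit vectors $w$, and let $G=\sum_aw_ae_{\ell a}$ attain it. The zero set of $G$ is null, so the $L^1$ norm is differentiable at $w$. Its gradient has entries $\langle\mathrm{sign}\,G,e_{\ell a}\rangle$. At the minimum this gradient is parallel to $w$, and its inner product with $w$ is $\eta$. Therefore

$$\sum_{a\in A}\langle\mathrm{sign}\,G,e_{\ell a}\rangle^2=\eta^2. \tag{10}$$

The function $\mathrm{sign}\,G$ has period $2\pi/\ell$ in each $\theta_i$. It is thus orthogonal to $e_j$ whenever $j\notin\ell\mathbb Z^2$.

Set $f_{p+\ell a}=w_a$, with all other pixels zero. Then $\hat f_k=\frac12c_kG(z_k)$, and

$$\frac{\bar f_{p+j}}{\sqrt N}=\frac1N\sum_k\frac{c_k\sqrt N}2\,\mathrm{sign}\,G(z_k)\,e_j(z_k). \tag{11}$$

The factor $c_k\sqrt N/2$ is at most 1, and it equals 1 unless $k_1k_2=0$. By Lemma 3, (11) is generically as close as we wish to $\langle\mathrm{sign}\,G,e_j\rangle$. Since $2r<\ell$, the finite set $(\ell A)^{+2r}$ meets $\ell\mathbb Z^2$ only in $\ell A$. By (10), $S(\mathbf f,U^{+r})$ is generically as close as we wish to $\eta^2$. Lemma 3 with $\Phi=(\mathrm{sign}\,G)^2$ gives the claim about $\|\bar{\mathbf f}\|$.

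It remains to bound $\eta$. Split the coefficients of an extremal polynomial for $\Lambda(A)$ into real and imaginary parts. Neither resulting polynomial has larger $L^1$ norm, since, up to a factor $\mathrm i$, they are $\frac12(P(\theta)\pm\overline{P(-\theta)})$. One of them retains at least half of the squared $L^2$ norm. After normalizing, we obtain a polynomial $P$ with real coefficients, $\|P\|_2=1$, and $\|P\|_1^2\le2/\Lambda(A)$. The combination of the $e_{\ell a}$ with these coefficients is

$$\mathrm{Re}\big(e^{\mathrm i(\phi_1+\phi_2)}P(\ell\theta_1,\ell\theta_2)\big)+\mathrm{Re}\big(e^{\mathrm i(\phi_1-\phi_2)}P(\ell\theta_1,-\ell\theta_2)\big).$$

Each term has $L^1$ norm $\frac2\pi\|P\|_1$. Hence $\eta^2\le32/(\pi^2\Lambda(A))<4/\Lambda(A)$. □

Arbitrarily fine texture therefore hides an object no better, up to a constant, than one pixel per block. The zeros between the centers are not essential. A small perturbation of $G$ by other functions $e_j$ changes $\mathrm{sign}\,G$ arbitrarily little in $L^2$. The bound $4/\Lambda(A)$ thus survives when all admissible pixels are given small nonzero values.

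### 2.4 How Dense a Background Must Be to Erase an Object

We will use the Fejér kernel

$$\mathcal F_u(t)=\sum_{|a|<u}\Big(1-\frac{|a|}u\Big)e^{\mathrm iat}=\frac{\sin^2(ut/2)}{u\sin^2(t/2)}.$$

It is nonnegative, has mean 1, and satisfies $\|\mathcal F_u\|_2^2=(2u^2+1)/(3u)$.

**Proposition 3.** *In (a) and (b), let $\mathbf f$, $W$, and $\kappa$ be as in either case of Proposition 1.*

*(a) For every $\mathbf b$ with $|\Omega_{\mathbf b}|\le\delta N$,*

$$\sqrt{S(\mathbf f+\mathbf b,W)}\ge\sqrt\kappa-2\sqrt\delta.$$

*(b) Suppose that the $\hat b_k$ are independent and symmetric, and that each is nonzero with probability at most $\delta$. For $t>0$, with probability at least $1-e^{-t^2/2}$,*

$$\sqrt{S(\mathbf f+\mathbf b,W)}\ge(1-\delta)\sqrt\kappa-t/\sqrt N.$$

*(c) Suppose that the thumbnail $A$ contains a rectangle of $n_1\times n_2$ points, and fix $\epsilon>0$. Generically, there are a nonzero $\mathbf f$ supported on the block centers and a background with $|\Omega_{\mathbf b}|\le10N/(n_1n_2)$ such that $S(\mathbf f+\mathbf b,U^{+r})<\epsilon$.*

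**Proof.** For (a), the two signatures differ only on $\Omega_{\mathbf b}$, so $\|\bar{\mathbf x}-\bar{\mathbf f}\|\le2\sqrt{\delta N}$. The triangle inequality gives the claim.

For (b), take $\mathbf h$ from Proposition 1. For $y>0$, symmetry gives

$$E\,\mathrm{sign}(y+\hat b_k)=\mathbb P(-y<\hat b_k\le y)\ge1-\delta,$$

and this expectation is odd in $y$. Thus $\langle\bar{\mathbf x},\mathbf h\rangle=\sum_k\hat h_k\,\mathrm{sign}(\hat x_k)$ has mean at least $(1-\delta)\|\hat{\mathbf h}\|_1$. By Hoeffding's inequality, it falls more than $t\|\mathbf h\|$ below its mean with probability at most $e^{-t^2/2}$. Now apply Cauchy–Schwarz and (7).

For (c), put $u_i=\lceil n_i/2\rceil$. Let $\mathcal E\subset\mathbb T^4$ be the set on which $\ell\theta_i$ lies within $3\pi/(2u_i)$ of $2\pi\mathbb Z$ for both $i$. Its measure is at most $9/(n_1n_2)$.

For $0<s\le\pi$, the mass of $\mathcal F_u$ outside $[-s,s]$ is at most $\frac2{\pi u}\cot\frac s2\le\frac4{\pi us}$. This bound is below $0.28$ at $s=3\pi/(2u)$. For a suitable $a^0\in A$, the function

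$$\mathcal F_{u_1}(\ell\theta_1)\,\mathcal F_{u_2}(\ell\theta_2)\,e_{\ell a^0}(\theta,\phi)$$

lies in the real span of the $e_{\ell a}$, $a\in A$. Integrating first in $\phi$ shows that at least $0.72^2>1/2$ of its $L^1$ mass lies in $\mathcal E$.

Let $G$ maximize $\int_{\mathcal E}|G|/\int|G|$ over the nonzero elements of this span, and let $\tau\in(\frac12,1]$ be the maximum. Define

$$v=(1-\tau^{-1}\mathbf 1_{\mathcal E})\,\mathrm{sign}\,G.$$

Then $|v|\le1$, and $v=\mathrm{sign}\,G$ outside $\mathcal E$. Stationarity at the maximum says that $v$ is orthogonal to $e_{\ell a}$ for all $a\in A$. Since $v$ has period $2\pi/\ell$ in each $\theta_i$, it is orthogonal to all $e_j$ with $j\in(\ell A)^{+2r}$.

Form $\mathbf f$ from the coefficients of $G$ as before. For $z_k\in\mathcal E$, choose independent signs $\xi_k$ with mean $v(z_k)$, and set $\hat b_k=\xi_k-\hat f_k$. Set all other $\hat b_k$ to zero. Lemma 3 gives the bound on $|\Omega_{\mathbf b}|$. Moreover, $E\,\mathrm{sign}(\hat x_k)=v(z_k)$ for every $k$.

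As in (11), $E\bar x_j/\sqrt N$ is generically as small as we wish for all $j\in U^{+r}$. Each $\bar x_j$ has variance at most 1. Hence $E\,S(\mathbf x,U^{+r})<\epsilon$ generically, and some choice of signs proves (c). □

For an $L\times L$ object and $r=L$, part (a) guarantees a positive share against every background of a fixed density below $1/144$, independently of $L$. The uncertainty principles that guarantee exact separation require $|T_{\mathbf f}||\Omega_{\mathbf b}|=O(N)$ [14], [15]. Visibility, which asks for less, survives backgrounds denser by a factor of order $L^2$.

Part (b) allows any fixed density below 1 in a large image. This agrees with the robustness to dense random backgrounds observed in [1, Fig. 4].

## 3 The Examples

### 3.1 Visibility of Synthetic Shapes

We now evaluate (9) analytically for several thumbnails. The estimates of $\Lambda$ are standard. The ring case is the flat-torus instance of Sogge's $L^4$ bound [16]. We include short proofs.

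**Proposition 4.** *(a) A rectangle of $n_1\times n_2$ points has $n_1n_2/9\le\Lambda\le n_1n_2$.*

*(b) For an integer $R\ge3$, the ring $\{a\in\mathbb Z^2:R-1\le\|a\|\le R+1\}$ has $c\sqrt R\le\Lambda\le C\sqrt R$.*

*(c) If distinct unordered pairs from $A$, repetitions allowed, have distinct sums, then $\Lambda(A)\le2$.*

**Proof.** For (a), the upper bound is the cardinality. For the lower bound, test (2) with a product of Fejér kernels, taking $u_i=\lceil n_i/2\rceil$.

Hölder's inequality gives $\|P\|_2^2/\|P\|_1^2\le\|P\|_4^4/\|P\|_2^4$. If every point has at most $M$ ordered representations as a sum of two frequencies of $P$, then Cauchy–Schwarz applied to the coefficients of $P^2$ gives $\|P\|_4^4\le M\|P\|_2^4$. This proves (c).

The ring contains the segment $\{(R,t):|t|\le\sqrt R\}$, so (a) gives the lower bound in (b). For the upper bound, cut the ring into eight sectors of angle $\pi/4$. Suppose that $z=a+a'$ with $a,a'$ in one sector. Then $\|z\|\ge2(R-1)\cos(\pi/8)\ge R$. Write $a=z/2+y$, so that

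$$\|a\|^2-\|a'\|^2=2z\cdot y,\qquad \|a\|^2+\|a'\|^2=\tfrac12\|z\|^2+2\|y\|^2.$$

The component of $y$ along $z$ has absolute value at most 2, and $\|y\|^2$ lies in an interval of length $4R$ determined by $z$. The perpendicular component therefore lies in two intervals of length at most $\sqrt{4R+4}$. This leaves $O(\sqrt R)$ choices of $a$. The $L^4$ bound for each sector and the triangle inequality complete the proof. □

Table 2 combines Propositions 2 and 4.

**TABLE 2. Worst-Case Visibility at Generic Positions, up to Absolute Constants**

| Region made of $\ell\times\ell$ blocks | Visibility |
|---|---|
| Solid square of side $L$ | $(\ell/L)^2$ |
| Axis-parallel bar of length $L$, one block wide | $\ell/L$ |
| Ring of radius $L$, thumbnail as in (b) | $(\ell/L)^{1/2}$ |
| Any number of blocks scattered as in (c) | $1$ |

Sparsity alone does not decide visibility. A bar and a ring of comparable length have comparable area, yet the ring is much harder to hide. A suitably scattered foreground keeps a fixed share however many patches it has.

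Each of these thumbnails contains a rectangle with at least $c\Lambda(A)$ points. By Proposition 3(a) and (c), the right column therefore also gives the order of the least background density that can erase some texture in the region.

### 3.2 Choosing the Blur of the Saliency Map

The saliency map of [1] is $\mathbf m=g*(\bar{\mathbf x}\circ\bar{\mathbf x})$, where $\circ$ is the entrywise product. We take $g(t)$ proportional to $e^{-\|t\|^2/2\sigma^2}$ on $\mathbb Z^2$, with sum 1, and extend $\bar{\mathbf x}$ by zero outside the image.

**Proposition 5.** *Let $B$ be an $L\times L$ square, let $1\le\sigma\le L$, and let $\mathbf x=\mathbf f$. If $B^{+\lfloor\sigma\rfloor}$ lies in the image, then every nonzero $\mathbf f$ supported in $B$ satisfies*

$$\frac1N\sum_{j\in B}m_j\ge c\,\frac{\sigma^2}{L^2}. \tag{12}$$

*Generically, some nonzero $\mathbf f$ supported in $B$, with $\|\bar{\mathbf f}\|^2\ge0.99N$, satisfies*

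$$\frac1N\sum_{j\in B}m_j\le C\,\frac{\sigma^2}{L^2}\log\frac{eL}\sigma. \tag{13}$$

**Proof.** For (12), take $r=\lfloor\sigma\rfloor$. Proposition 1 gives $S(\mathbf f,B^{+r})\ge\sigma^2/(36L^2)$. For every $j\in B^{+r}$, the square $B$ contains an $r\times r$ square within sup-distance $2r$ of $j$. At these distances $g\ge c/\sigma^2$. Hence each such pixel sends a fixed fraction of its energy into $B$.

For (13), take

$$r=\big\lceil2\sigma\sqrt{\log(eL/\sigma)}\big\rceil,\qquad \ell=2r+1,\qquad n=\lceil L/\ell\rceil.$$

Since $(n-1)\ell+1\le L\le n\ell$, we can place an $n\times n$ array of blocks $U$ so that it covers $B$ and has its centers in $B$. Propositions 2 and 4 give a texture with

$$S(\mathbf f,U^{+r})\le36/n^2\le36\ell^2/L^2.$$

Every pixel outside $U^{+r}$ is at sup-distance more than $r$ from $B$. The mass of $g$ beyond this distance is at most $2e^{-r^2/2\sigma^2}\le\sigma^2/L^2$. Adding the two contributions gives (13). □

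In the range $1\le\sigma\le L$, a fixed share of the map thus stays on the square for every texture exactly when $\sigma/L$ is bounded below. The blur was introduced in [1] to suppress quantization noise. It also has a second role: it brings back energy that an unfavorable texture has pushed outside the object.

## 4 Conclusion

We determined, up to absolute constants, how well an object can hide from its image signature. For a block region at a generic position in a large image, the worst-case visibility is $1/\Lambda(A)$, where $A$ is the thumbnail. The lower bound comes from flattening the spectrum without changing its signs. The matching texture uses one pixel per block.

We have not optimized the constants, and the constructions do not address small images or the exceptional rows and columns. The lower bounds guarantee a share of the energy near the object; they do not assert that the brightest pixel of the saliency map lies there.
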